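# The Optimal Size–Accuracy Exponent for Relaxations of Mixed-Integer Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the worst-case size of a convex relaxation of a mixed-integer multilinear function (MIMF) grows with its accuracy. Consider a product of $n$ bounded continuous variables and $m$ binary variables, and a relative error $0<\epsilon\le 1/2$. Put $N=R/\sqrt\epsilon$, where $R$ is the logarithmic spread of the variable bounds. For every box we construct a linear relaxation with this error and size $O(m+n^2+n^{3/2}N)$. Conversely, for every $\delta>0$, all large $N$ and all $n\ge C_\delta\ln N$, there is a box on which every linear or semidefinite relaxation with this error has size at least $N^{1-\delta}$. The lower bound is unconditional and also covers piecewise relaxations.

## 1. Introduction

Global solvers for mixed-integer nonlinear programs replace each product of variables by a convex relaxation, which should be both tight and small. Nagarajan, Sundar, Hijazi and Bent [1] proposed two disjunctive relaxations of an MIMF. One has exponentially many variables in the number of continuous factors. The other is compact but has no accuracy guarantee. This article asks how small a relaxation of prescribed accuracy can be, and answers with matching exponents. We begin with the definitions.

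**Notation.** Vectors of optimization variables are set in bold, $[k]=\{1,\dots,k\}$, and $\triangle$ is symmetric difference. PSD means real symmetric positive semidefinite. For a box $[\boldsymbol\ell,\mathbf u]\subset\mathbb R^n$ with $\ell_i<u_i$, and for $\mathbf z\in\{0,1\}^m$, let
$$\varphi_x(\mathbf x)=\prod_{i=1}^n x_i,\qquad \varphi(\mathbf x,\mathbf z)=\varphi_x(\mathbf x)\prod_{j=1}^m z_j,$$
$$X_\epsilon=\bigl\{(\mathbf x,\mathbf z,w)\in[\boldsymbol\ell,\mathbf u]\times\{0,1\}^m\times\mathbb R:\ |w-\varphi(\mathbf x,\mathbf z)|\le\epsilon|\varphi(\mathbf x,\mathbf z)|\bigr\}.$$
The graph of the MIMF is $X=X_0$. A convex set $Q$ is an *$\epsilon$-accurate relaxation* if $X\subseteq Q\subseteq\operatorname{conv}(X_\epsilon)$.

A *semidefinite formulation of size* $r\ge1$ describes $Q$ as a projection of a set defined by linear equations and one linear matrix inequality of order $r$. Coefficients are arbitrary real numbers. A linear formulation with $r$ inequalities is the diagonal case.

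The *spread* $R$ of the box and the parameter $N$ are
$$R=\sum_{i:\ \ell_iu_i\ne0}\bigl|\ln|u_i/\ell_i|\bigr|,\qquad N=R/\sqrt\epsilon .$$
On a positive box, $e^R$ is the ratio of the largest to the smallest value of $\varphi_x$.

**Exact Formulations:** The hull of a multilinear graph is generated by the vertices of the box [2]. The formulation $\mathfrak F^\lambda$ of [1] combines one multiplier per vertex with Fortet's inequalities [3], and has size $O(2^n+m)$. Recursive McCormick relaxations are exact on boxes $[\mathbf 0,\mathbf u]$ and $[-\mathbf u,\mathbf u]$ [4]; both have spread zero. Other special boxes are treated in [5, 6].

**Approximate Formulations:** A standard way to approximate a product is to round the logarithms of its factors and apply dynamic programming, as in [7]. Rounding to multiples of order $\epsilon/n$ gives a network whose size grows like $n^2R/\epsilon$. The general discretization of [8] also uses integer powers of $1/\epsilon$. In contrast, the second-order cone has polyhedral approximations of size logarithmic in $1/\epsilon$ [9].

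Theorem 2 gives an $\epsilon$-accurate linear formulation of size $O(m+n^2+n^{3/2}N)$ for every box and every $0<\epsilon\le1/2$. Its dependence on the accuracy is thus $\epsilon^{-1/2}$.

**Lower Bounds:** Lee, Raghavendra and Steurer [10] proved the first superpolynomial bounds for general semidefinite formulations of explicit polytopes. Much stronger bounds are now known for constraint satisfaction [11] and matching [12]. Closest to our setting, Pelleriti and Pokutta [13] proved the bound $e^{\Omega(n)}$ for certain knapsack polytopes with $n$ items. These results do not determine the constant in the exponent, and our question is about that constant.

Theorem 6 shows that some box requires size $N^{1-\delta}$ whenever $N\ge C_\delta$ and $n\ge C_\delta\ln N$. Hence the exponent $1/2$ of $1/\epsilon$ and the exponent $1$ of $R$ are both optimal in the worst case, for linear and semidefinite formulations alike. To our knowledge, both theorems are new.

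## 2. Disjunctive formulation $\mathfrak F^{\epsilon}$

Fix $0<\epsilon\le1/2$. If $\ell_iu_i=0$, rescale $x_i$ to $[0,1]$ and treat it as one more binary variable. This preserves $\operatorname{conv}(X)$ and can only shrink $X_\epsilon$. So assume that no bound is zero.

Divide each $x_i$ by a bound of least absolute value, and rescale $w$ accordingly. Every vertex $\boldsymbol\xi$ of the box then satisfies
$$|\xi_i|\ge1,\qquad \varphi_x(\boldsymbol\xi)=\pm e^{t},\qquad t=\sum_i\ln|\xi_i|\in[0,R].$$

We track $t$ on a grid whose spacing is of order $\sqrt{\epsilon/n}$. Two devices cancel the first-order error. The rounding is unbiased, and the cost is split between the start and the end of the walk. Set
$$h=\sqrt{\frac{\ln(1+\epsilon)}{n+1}}<1,\qquad \kappa=e^{(n+1)h^2/2}=\sqrt{1+\epsilon}.$$

A *state* is a triple $\omega=(s,\sigma,\sigma')\in h\mathbb Z\times\{\pm1\}^2$. It consists of a position, an announced sign and a running sign. A *strategy* proceeds as follows; it may randomize and may use the entire past.

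1. It picks an initial state $(s_0,\sigma,1)$ with $|s_0|\le R+h$.
2. At step $i=1,\dots,n$ it picks an endpoint $\xi_i$ of the $i$th interval. The running sign is multiplied by the sign of $\xi_i$. The number $s_{i-1}+\ln|\xi_i|$ is then rounded up or down to $s_i\in h\mathbb Z$, at random and without bias.

A strategy is *admissible* if the final running sign equals $\sigma$ with probability one. Its cost is $c=f_\sigma(s_0)+g_\sigma(s_n)$, where
$$f_+(s)=\frac{e^{-2s}}{2\kappa},\qquad g_+(s)=\frac{e^{2s}}{2\kappa},\qquad f_-(s)=\kappa e^{s},\qquad g_-(s)=-2\kappa e^{s/2}.$$

**Lemma 1.** *(a) For every vertex $\boldsymbol\xi$, some admissible strategy always picks $\boldsymbol\xi$ and has $\mathbb E c\le\varphi_x(\boldsymbol\xi)$.*

*(b) Every admissible strategy has $\mathbb E c\ge\mathbb E\bigl[\varphi_x(\boldsymbol\xi)-\epsilon|\varphi_x(\boldsymbol\xi)|\bigr]$.*

*Proof.* Write $s_n=s_0+t+\eta$, where $\eta$ is the sum of the rounding errors. Given everything that precedes it, each error has mean zero and lies in an interval of length $h$. Jensen's inequality and Hoeffding's lemma therefore give, for every strategy and every real $\theta$,
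$$1\le\mathbb E[e^{\theta\eta}\mid s_0,\sigma]\le e^{n\theta^2h^2/8}.\tag{1}$$

(a) Announce the sign of $\varphi_x(\boldsymbol\xi)$. If it is positive, choose $s_0$ with $|s_0+t/2|\le h/2$. By (1) and $\cosh h\le e^{h^2/2}$,
$$\mathbb Ec\le \kappa^{-1}e^{nh^2/2}\,e^t\cosh(2s_0+t)\le e^t.$$
If it is negative, choose $s_0\in(t-h,t]$. By (1) and $\kappa\ge1+h^2/2$,
$$\mathbb Ec\le-\kappa e^t\bigl(1-(1-e^{(s_0-t)/2})^2\bigr)\le-\kappa(1-h^2/4)e^t\le-e^t.$$

(b) Condition on $(s_0,\sigma)$. By admissibility, $\varphi_x(\boldsymbol\xi)=\sigma e^t$. For $\sigma=+1$ we use the pointwise inequality
$$e^t\le\tfrac12\bigl(e^{-2s_0-2\eta}+e^{2s_n}\bigr).$$
With (1) it gives $\mathbb Ee^t\le\kappa^2\,\mathbb Ec$, so $\mathbb Ec\ge(1-\epsilon)\mathbb Ee^t$. For $\sigma=-1$ we use
$$2\kappa e^{s_n/2}\le e^{s_0+\eta}+\kappa^2e^t.$$
With (1) it gives $\mathbb Ec\ge-\kappa^2\mathbb Ee^t=-(1+\epsilon)\mathbb Ee^t$. ∎

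Strategies have a standard linear description by their state and action probabilities [14]. Let $P_i(\omega'\mid\omega,\xi)$ be the transition probabilities of step $i$. Over the reachable states $\omega=(s,\sigma,\sigma')$, consider the system
$$\begin{gathered}
\boldsymbol\lambda,\boldsymbol\mu\ge\mathbf 0,\qquad \sum_\omega\mu_{0,\omega}=\hat z,\qquad \mu_{n,\omega}=0\ \text{ if }\sigma\ne\sigma',\\
\mu_{i-1,\omega}=\sum_\xi\lambda_{i,\omega,\xi},\qquad \mu_{i,\omega'}=\sum_{\omega,\xi}P_i(\omega'\mid\omega,\xi)\lambda_{i,\omega,\xi},\qquad \bar x_i=\sum_{\omega,\xi}\xi\,\lambda_{i,\omega,\xi},\\
w\ge\sum_\omega\mu_{0,\omega}f_\sigma(s)+\sum_\omega\mu_{n,\omega}g_\sigma(s).
\end{gathered}\tag{2}$$
For $\hat z=1$, every admissible strategy gives a solution with $\bar{\mathbf x}=\mathbb E\boldsymbol\xi$ and any $w\ge\mathbb Ec$. Every solution arises in this way: start with the law $\mu_{0,\cdot}$, and at step $i$ in state $\omega$ pick $\xi$ with probability $\lambda_{i,\omega,\xi}/\mu_{i-1,\omega}$.

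The formulation $\mathfrak F^\epsilon$ contains (2) and a second copy of (2) that treats $-\varphi_x$. In the second copy the running sign starts at $-1$, and $w$ is replaced by $-w$. The two copies share only $\bar{\mathbf x}$, $\hat z$ and $w$. The binary variables are attached as in [1]:
$$0\le\hat z\le1,\qquad \hat z\mathbf 1\le\mathbf z\le\mathbf 1,\qquad \hat z\ge\mathbf 1^T\mathbf z-m+1,\qquad (1-\hat z)\boldsymbol\ell\le\mathbf x-\bar{\mathbf x}\le(1-\hat z)\mathbf u.\tag{3}$$
Let $Q$ be the projection of $\mathfrak F^\epsilon$ onto $(\mathbf x,\mathbf z,w)$.

**Theorem 2.** *For every box and every $0<\epsilon\le1/2$, the set $Q$ is an $\epsilon$-accurate relaxation. The formulation $\mathfrak F^\epsilon$ has $O(m+n^2+n^{3/2}N)$ variables and constraints.*

*Proof.* All positions lie in $[-R-h,\,2R+(n+1)h]$. Each step therefore has $O(n+R/h)=O(n+\sqrt n\,N)$ states, which gives the size. It remains to prove two inclusions.

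$\boxed{X\subseteq Q}$ Since $Q$ is convex, it suffices to treat points at which $\mathbf x$ is a vertex. If $\mathbf z\ne\mathbf 1$, set all auxiliary variables to zero. If $\mathbf z=\mathbf 1$, set $\hat z=1$ and apply Lemma 1(a) in both copies.

$\boxed{Q\subseteq\operatorname{conv}(X_\epsilon)}$ Write a feasible point as $(1-\hat z)\mathbf p_0+\hat z\mathbf p_1$, where
$$\mathbf p_0=\Bigl(\frac{\mathbf x-\bar{\mathbf x}}{1-\hat z},\frac{\mathbf z-\hat z\mathbf 1}{1-\hat z},0\Bigr),\qquad \mathbf p_1=\Bigl(\frac{\bar{\mathbf x}}{\hat z},\mathbf 1,\frac w{\hat z}\Bigr).$$
A term of weight zero is omitted; its numerators vanish by (2) and (3).

By (3), $\mathbf p_0$ lies in $[\boldsymbol\ell,\mathbf u]\times\{\mathbf z\in[0,1]^m:\mathbf 1^T\mathbf z\le m-1\}\times\{0\}$. The middle factor is an integral polytope, so $\mathbf p_0\in\operatorname{conv}(X)$.

Now divide both copies of (2) by $\hat z$. Lemma 1(b) gives random vertices $\boldsymbol\xi,\boldsymbol\xi'$, both with mean $\bar{\mathbf x}/\hat z$, such that
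$$\mathbb E\bigl[\varphi_x(\boldsymbol\xi)-\epsilon|\varphi_x(\boldsymbol\xi)|\bigr]\le w/\hat z\le\mathbb E\bigl[\varphi_x(\boldsymbol\xi')+\epsilon|\varphi_x(\boldsymbol\xi')|\bigr].$$
Thus $\mathbf p_1$ lies between two points of $\operatorname{conv}(X_\epsilon)$. ∎

The same splitting, with the integrality used for $\mathbf p_0$, shows that $\mathfrak F^\lambda$ projects onto $\operatorname{conv}(X)$, as conjectured in [1].

## 3. A matrix of nearly full semidefinite rank

The *PSD rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(A(\psi)B(v))$. Here $A(\psi)$ and $B(v)$ are PSD matrices of order $r$, indexed by rows and columns. We now construct a matrix with $q^k$ columns and PSD rank close to $q^k$, whose rows are sums of $O(k)$ local functions. Section 4 realizes it as a matrix of slacks of an MIMF.

We use four known results.

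**(F1) Factorization** ([15]; see also [13, Theorem 2.4]). Suppose that $Q$ has a semidefinite formulation of size $r$. Take finitely many affine functions that are nonnegative on $Q$, and finitely many points of $Q$. The matrix of values of the functions at the points has PSD rank at most $r+1$.

**(F2) Parity systems** [16, 17]. There are constants $c_0,C_0>0$ such that, for every large $k$, there exist $M\le C_0k$ three-element sets $Y_j\subseteq[k]$, signs $b_j$, and numbers $\nu(U)\in[-1,1]$ for $U\subseteq[k]$, with these properties:

- Every $\chi\in\{\pm1\}^k$ violates at least $M/3$ of the equations $\prod_{l\in Y_j}\chi_l=b_j$.
- $\nu(\emptyset)=1$ and $\nu(Y_j)=b_j$ for all $j$.
- The matrix $(\nu(U\triangle V))_{|U|,|V|\le c_0k}$ is PSD.

**(F3) The Birman–Koplienko–Solomyak inequality** (see [18]). For PSD matrices $A,B$ and $1\le p\le2$,
$$\operatorname{tr}|A^{1/2}-B^{1/2}|^{2p}\le\operatorname{tr}(A^{p/2}-B^{p/2})^2 .$$

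**(F4) Subadditivity of matrix entropy** [19]. Let $1<p\le2$ and $H(K)=\mathbb E\operatorname{tr}K^p-\operatorname{tr}(\mathbb EK)^p$. If a PSD matrix $K$ is a function of independent, finitely valued variables $Z_1,Z_2$, then $H(K)\le\mathbb EH(K\mid Z_1)+\mathbb EH(K\mid Z_2)$.

Since $\mathbb EH(K\mid Z_i)=H(K)-H(\mathbb E[K\mid Z_i])$, (F4) says that $H(\mathbb E[K\mid Z_1])+H(\mathbb E[K\mid Z_2])\le H(K)$. By induction, a function of $q$ independent variables satisfies
$$\sum_{a=1}^qH(\mathbb E[K\mid Z_a])\le H(K).\tag{4}$$

### 3.1 A separating functional

Fact (F2) controls squares of degree $c_0k$, while we need degree close to $k$. We replace each variable by a parity of bits taken from several blocks. This idea follows Razborov's hardness condensation [20].

Fix an integer $J\ge4$ and let $k$ be large in terms of $J$. Put $\theta=0.95$ and $\rho=c_0/(2J)$. Choose $0<\gamma<\min(\rho,1/2)$ with $2^{H_2(\gamma)}\theta^\rho<1$, where $H_2$ is the binary entropy. Let $D=\lceil2J^2/\gamma\rceil$.

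There are nonempty sets $T_1,\dots,T_k\subseteq[k]$, each of size at most $D$, such that
$$\Bigl|[k]\setminus\bigcup_{l\in U}T_l\Bigr|\le k/J^2\qquad\text{whenever }|U|\ge\gamma k.\tag{5}$$
Indeed, if each $T_l$ consists of $D$ independent uniform draws, then (5) fails with probability at most $4^ke^{-D\gamma k/J^2}<1$.

For $U\subseteq[k]$ let $\Omega_U=\{(l,i):l\in U,\ i\in T_l\}$, and write $\Omega=\Omega_{[k]}$. Split $\zeta\in\{\pm1\}^\Omega$ into $k$ *blocks* according to the second index. Block $\zeta_i$ ranges over a set $\Sigma_i$, which is a singleton if the block is empty. Note that
$$\Pi:=\prod_{i=1}^k(|\Sigma_i|+1)\le2^{(D+1)k}.$$

Let $F(\zeta)$ be the fraction of the equations in (F2) violated by $\chi_l=\prod_{i\in T_l}\zeta_{l,i}$. Then $1/3\le F\le1$. Put $f=F-1/6$ and $k'=(1-2/J)k$.

**Lemma 3.** *There is a linear functional $\mathcal L$ on real functions of $\zeta$ such that:*

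1. *$|\mathcal L(g)|\le2^{k+1}\max|g|$ for all $g$;*
2. *$\mathcal L(f)\le-1/20$;*
3. *$\mathcal L(g^2)\ge0$ whenever $g$ is a sum of functions that each depend on at most $k'$ blocks.*

*Proof.* Let $\hat g(\alpha)$, for $\alpha\subseteq\Omega$, be the Fourier coefficients of $g$. Define
$$\mathcal L(g)=\tfrac1{25}\hat g(\emptyset)+\sum_{U\subseteq[k]}\theta^{|U|}\nu(U)\,\hat g(\Omega_U).$$
Property 1 is immediate. The map $U\mapsto\Omega_U$ is injective and respects $\triangle$. Since $f=\frac13-\frac1{2M}\sum_jb_j\prod_{l\in Y_j}\chi_l$, we get $\mathcal L(f)=\frac{26}{75}-\frac{\theta^3}2\le-\frac1{20}$.

For property 3, call $\alpha\subseteq\Omega$ *light* if it is disjoint from at least $2k/J$ blocks. The Fourier support of $g$ consists of light sets. Fix a coset $\{\alpha\triangle\Omega_U:U\subseteq[k]\}$, and let $\mathcal U$ be the family of those $U$ for which $\alpha\triangle\Omega_U$ is light.

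The quadratic form $\mathcal L(g^2)$ in the coefficients $\hat g$ is block diagonal over the cosets. The block of this coset is
$$\tfrac1{25}I+\bigl(\theta^{|U\triangle V|}\nu(U\triangle V)\bigr)_{U,V\in\mathcal U}.\tag{6}$$
We show that (6) is PSD.

First, *$\mathcal U$ has no $J$ members at pairwise Hamming distance at least $\gamma k$.* A block disjoint from both $\alpha\triangle\Omega_U$ and $\alpha\triangle\Omega_V$ is disjoint from $\Omega_{U\triangle V}$. By (5) there are at most $k/J^2$ such blocks when $|U\triangle V|\ge\gamma k$. With $J$ such members, the number of blocks avoided by at least one of the corresponding light sets would be at least $2k-\binom J2k/J^2>k$. This is impossible.

Consequently, fewer than $J$ Hamming balls of radius $\gamma k$ cover $\mathcal U$, and $|\mathcal U|\le J2^{H_2(\gamma)k}$.

Next, join two members of $\mathcal U$ if their distance is at most $\rho k$. A shortest path with $2J-2$ edges would contain $J$ pairwise nonadjacent members, which we have excluded. Hence each connected component lies within distance $2J\rho k=c_0k$ of any one of its members $U_0$.

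On such a component the matrix $(\nu(U\triangle V))$ is PSD by (F2), because $U\triangle V=(U\triangle U_0)\triangle(V\triangle U_0)$. The matrix $(\theta^{|U\triangle V|})$ is PSD, being a principal submatrix of a tensor power of a PSD matrix of order two. Their entrywise product is therefore PSD on each component.

Entries between different components have absolute value at most $\theta^{\rho k}$. Together they form a matrix of operator norm at most $J(2^{H_2(\gamma)}\theta^\rho)^k$, which is below $1/25$ for large $k$. Thus (6) is PSD. ∎

### 3.2 From factorizations to squares

Let $q\ge J$ be an integer. Index rows by tuples $\psi=(\psi_1,\dots,\psi_k)$ of tables $\psi_i:[q]\to\Sigma_i$, and index columns by $v\in[q]^k$. Define
$$\mathcal M(\psi,v)=f(\psi(v)),\qquad \psi(v)=(\psi_1(v_1),\dots,\psi_k(v_k)).$$
Set $p=1+1/J$ and $\tau=((p-1)q)^{-1/(2p)}\le1$.

The next proof averages one table at a time while controlling a weighted Gram matrix. That scheme is due to [12], where the potential is a squared Frobenius norm. We use the trace of a $p$th power with $p$ close to $1$, which is what produces the sharp exponent. The initial rescaling is of the kind introduced in [21].

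**Lemma 4.** *If $\mathcal M$ has PSD rank $r$, then $f=\bigl\|\sum_{S\subseteq[k]}g_S\bigr\|^2$ for functions $g_S$ with values in a Euclidean space. Each $g_S$ depends only on the blocks in $S$ and satisfies $\|g_S(\zeta)\|\le\tau^{|S|}\sqrt{r\Pi}$.*

*Proof. Rescaling.* Write $\mathcal M(\psi,v)=\operatorname{tr}(A(\psi)B(v))$ with factors of order $r$. By minimality of $r$, the matrices $A(\psi)$ have no common kernel vector. Let $\bar A$ maximize the determinant on their convex hull. After a congruence of the factors we may assume $\bar A=I$.

Differentiating the determinant at $I$ in the direction $A(\psi)-I$ gives $\operatorname{tr}A(\psi)\le r$. Moreover, $\operatorname{tr}B(v)=\operatorname{tr}(\bar AB(v))\le1$.

*One table.* Let $K$ be a PSD-valued function of a uniformly random table $\phi:[q]\to\Sigma$, and let $s=|\Sigma|$. For $a\in[q]$ and $y\in\Sigma$ put
$$\bar K=\mathbb EK,\qquad K_{a,y}=\mathbb E[K\mid\phi(a)=y],\qquad \Delta_{a,y}=K_{a,y}^{1/2}-\bar K^{1/2}.$$
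Form the block row $W_a=[\,\bar K^{1/2},\ (\Delta_{a,y}/\tau)_{y\in\Sigma}\,]$ and its Gram matrix $K'_a=W_a^TW_a$. Let $e_*$ and $(e_y)_{y\in\Sigma}$ be the corresponding unit vectors of $\mathbb R^{s+1}$, and put $e(y)=e_*+\tau e_y$. We claim that, for uniform $a\in[q]$,
$$(e(y)\otimes I)^TK'_a(e(y)\otimes I)=K_{a,y},\qquad \mathbb E_a\operatorname{tr}(K'_a)^p\le(s+1)^p\,\mathbb E\operatorname{tr}K^p.\tag{7}$$

The identity holds because $W_a(e(y)\otimes I)=K_{a,y}^{1/2}$. For the inequality, note that $K'_a$ has the same nonzero eigenvalues as $W_aW_a^T=\bar K+\tau^{-2}\sum_y\Delta_{a,y}^2$. Convexity of $Z\mapsto\operatorname{tr}Z^p$ gives
$$\operatorname{tr}(K'_a)^p\le(s+1)^{p-1}\Bigl(\operatorname{tr}\bar K^p+(p-1)q\sum_y\operatorname{tr}|\Delta_{a,y}|^{2p}\Bigr).\tag{8}$$

For scalars $\alpha,\beta\ge0$ we have
$$(p-1)(\alpha^{p/2}-\beta^{p/2})^2\le\alpha^p-\beta^p-p\beta^{p-1}(\alpha-\beta).$$
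This is a rearrangement of the weighted arithmetic–geometric mean inequality $p\alpha\beta^{p-1}\le(2-p)\alpha^p+2(p-1)(\alpha\beta)^{p/2}$.

Apply it to each pair of eigenvalues of $K_{a,y}$ and $\bar K$. Sum the results, weighted by the squared inner products of the eigenvectors. Together with (F3), this gives
$$(p-1)\operatorname{tr}|\Delta_{a,y}|^{2p}\le\operatorname{tr}\bigl(K_{a,y}^p-\bar K^p-p\bar K^{p-1}(K_{a,y}-\bar K)\bigr).$$
The right sides sum over $y$ to $s\,H(\mathbb E[K\mid\phi(a)])$. By (4), the average of (8) over $a$ is therefore at most
$$(s+1)^{p-1}\bigl(\operatorname{tr}\bar K^p+sH(K)\bigr)\le(s+1)^p\,\mathbb E\operatorname{tr}K^p.$$
This proves (7).

*All tables.* Start with $K^{(0)}=A(\psi)$. Define $K^{(i)}(v_1,\dots,v_i,\psi_{i+1},\dots,\psi_k)$ by applying the construction to $\psi_i\mapsto K^{(i-1)}$, with the other arguments fixed and with $a=v_i$. Put $E_\zeta=e(\zeta_k)\otimes\dots\otimes e(\zeta_1)\otimes I$. Induction with (7) yields
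$$E_\zeta^TK^{(k)}(v)E_\zeta=\mathbb E[A(\psi)\mid\psi(v)=\zeta],\qquad \mathbb E_v\operatorname{tr}K^{(k)}(v)^p\le(r\Pi)^p.$$

Fix a $v$ for which $K^{(k)}(v)$ has operator norm at most $r\Pi$, and let
$$g(\zeta)=K^{(k)}(v)^{1/2}E_\zeta B(v)^{1/2}.$$
In the Frobenius norm, $\|g(\zeta)\|^2=\mathbb E[\mathcal M(\psi,v)\mid\psi(v)=\zeta]=f(\zeta)$.

Expanding the tensor product gives $E_\zeta=\sum_S\tau^{|S|}E_{S,\zeta}$. Each $E_{S,\zeta}$ is an isometry that depends only on the blocks in $S$. Since $\operatorname{tr}B(v)\le1$, the corresponding terms $g_S$ of $g$ satisfy the stated bound. ∎

**Proposition 5.** *For every integer $J\ge4$ there is a constant $C_1$, depending only on $J$, such that for all large $k$ and all $q\ge J$ the PSD rank of $\mathcal M$ is at least $(q^{1-3/J}/C_1)^k$.*

*Proof.* In Lemma 4, let $g_{\rm low}=\sum_{|S|\le k'}g_S$. The omitted terms have total norm at most $\eta=2^k\tau^{k'}\sqrt{r\Pi}$. Since $f\le1$, we have $\bigl|\|g_{\rm low}\|^2-f\bigr|\le2\eta+\eta^2$ pointwise. Lemma 3, with property 3 applied to each coordinate of $g_{\rm low}$, gives
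$$0\le\mathcal L(\|g_{\rm low}\|^2)\le-\tfrac1{20}+2^{k+1}(2\eta+\eta^2).$$
Hence $\eta\ge2^{-k}/120$. Because $k'/p\ge(1-3/J)k$, it follows that
$$r\ge\frac{\tau^{-2k'}}{120^2\,16^k\,\Pi}\ge\frac{(q/J)^{(1-3/J)k}}{120^2\,2^{(D+5)k}}.\qquad∎$$

## 4. Lower bound for all formulations

**Theorem 6.** *For every $0<\delta<1$ there is a constant $C$ with the following property. Let $R>0$, $0<\epsilon\le1/2$ and $m\ge0$, and suppose that $N=R/\sqrt\epsilon\ge C$ and $n\ge C\ln N$. Then there is a box $[\mathbf 1,\mathbf u]\subset\mathbb R^n$ of spread $R$ on which every semidefinite formulation of an $\epsilon$-accurate relaxation has size at least $N^{1-\delta}$.*

*More generally, if subsets $Q_1,\dots,Q_L$ of $\operatorname{conv}(X_\epsilon)$ cover $X$ and have semidefinite formulations of sizes $r_1,\dots,r_L$, then $\sum_lr_l\ge N^{1-\delta}$.*

*Proof.* We encode the columns of $\mathcal M$ as vertices at which the product takes one fixed value. The rows become valid inequalities. Fix $J$ and $q$, to be chosen at the end, and let $k$ be large.

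**Step 1: integer weights.** Let $S_j=\bigcup_{l\in Y_j}T_l$, so that $|S_j|\le3D$. Whether equation $j$ is violated at $\psi(v)$ depends only on $\psi$ and $v_{S_j}$. Thus
$$F(\psi(v))=\frac1M\sum_{j=1}^MF_{\psi,j}(v_{S_j}),\qquad F_{\psi,j}:[q]^{S_j}\to\{0,1\}.$$
Let $d_i$ be the number of sets $S_j$ that contain $i$. Then $\sum_id_i\le3DM$.

We check all copies of $v_i$ with a single digit. This device comes from the subset-sum reduction of [22], which uses Behrend's average-free sets. Here a convex term in the inequality plays the role of those sets.

Introduce $G=M+k$ groups of *items*. Group $j\le M$ contains the items $(j,\sigma)$ with $\sigma\in[q]^{S_j}$. Group $M+i$ contains the items $(i,\alpha)$ with $\alpha\in[q]$. The number of items is $n_0\le Mq^{3D}+kq$.

Put $\beta_1=2^G$ and $\beta_{i+1}=(d_i+1)q\beta_i$. Define positive integer weights and a target by
$$a_{j,\sigma}=2^{j-1}+\sum_{i\in S_j}\sigma_i\beta_i,\qquad a_{i,\alpha}=2^{M+i-1}+d_i(q-\alpha)\beta_i,\qquad t=2^G-1+\sum_id_iq\beta_i.$$
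Every weight is at most
$$\beta_{k+1}\le2^{G+3DM}q^k\le(C_2q)^k,\tag{9}$$
where $C_2\ge1$ depends on $J$ but not on $q$.

For $v\in[q]^k$, let $\mathbf y(v)\in\{0,1\}^{n_0}$ select the items $(j,v_{S_j})$ and $(i,v_i)$. Then $\mathbf a^T\mathbf y(v)=t$.

**Step 2: inequalities on the level set.** With $\Gamma=3DMq^3+1$, define the affine functions
$$V(\mathbf y)=\sum_{j,\sigma}\|\sigma\|^2y_{j,\sigma}-\sum_{i,\alpha}d_i\alpha^2y_{i,\alpha},$$
$$L_\psi(\mathbf y)=\frac1M\sum_{j,\sigma}F_{\psi,j}(\sigma)y_{j,\sigma}-\frac13+V(\mathbf y)+\Gamma(\mathbf 1^T\mathbf y-G).$$
Direct substitution gives $L_\psi(\mathbf y(v))=F(\psi(v))-1/3\ge0$. For every binary $\mathbf y$ we have $V(\mathbf y)\ge-3DMq^3$, and hence
$$L_\psi(\mathbf y)\ge\Gamma(\mathbf 1^T\mathbf y-G-1)\ge-\Gamma',\qquad \Gamma'=\Gamma(G+1).\tag{10}$$

We claim that $L_\psi(\mathbf y)\ge0$ for every binary $\mathbf y$ with $\mathbf a^T\mathbf y=t$.

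Suppose that $\mathbf y$ selects $n_g$ items from group $g$. Then $\sum_gn_g2^{g-1}\equiv2^G-1\pmod{2^G}$, so this sum has at least $G$ ones in binary. A sum of powers of two has at most as many ones as it has terms, with equality only if the terms are distinct. Therefore $\mathbf 1^T\mathbf y\ge G$, with equality only if every $n_g=1$. If $\mathbf 1^T\mathbf y>G$, the claim follows from (10).

Otherwise, let $(j,\sigma^j)$ and $(i,v_i)$ be the selected items. The equation $\mathbf a^T\mathbf y=t$ becomes
$$\sum_i\beta_i\sum_{j:\,i\in S_j}(\sigma^j_i-v_i)=0.$$
The $i$th inner sum has absolute value below $\beta_{i+1}/\beta_i$. The first nonzero inner sum would have to be divisible by that ratio, so all inner sums vanish. Expanding squares now gives
$$V(\mathbf y)=\sum_j\|\sigma^j-v_{S_j}\|^2.$$
If this integer is positive, then $L_\psi(\mathbf y)\ge2/3$. If it is zero, then $\mathbf y=\mathbf y(v)$. The claim follows.

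**Step 3: the box.** Take $k=\lfloor\ln N/\ln(2C_2q)\rfloor$. For fixed $J$ and $q$ we have $n_0=O(k)$ and $\Gamma'=O(k^2)$. So if $C$ is large enough, then $n>n_0$ and $72\Gamma'n_0\le2^k$. By (9),
$$h:=\frac R{2\,\mathbf 1^T\mathbf a}\ge\frac{N\sqrt\epsilon}{2n_0(C_2q)^k}\ge36\,\Gamma'\sqrt\epsilon .$$

Give each item $\iota$ a variable $x_\iota\in[1,e^{ha_\iota}]$. Give each of the other $n-n_0$ variables the interval $[1,e^{R/(2(n-n_0))}]$. This box has spread $R$. In the affine coordinates $y_\iota=(x_\iota-1)/(e^{ha_\iota}-1)$, every vertex has binary $\mathbf y$ and satisfies $\prod_\iota x_\iota=e^{h\mathbf a^T\mathbf y}$.

Put $\Lambda=(1-\epsilon)/(6\epsilon)\ge1/(12\epsilon)$. For every nonzero integer $b$,
$$e^{hb}-1-hb\ge e^{-h}-1+h\ge\tfrac13\min(h,h^2)\ge12\Gamma'\epsilon\ge\Gamma'/\Lambda.\tag{11}$$

Consider the affine function
$$\Phi_\psi(\mathbf x,w)=L_\psi(\mathbf y)+\Lambda\Bigl(\frac{e^{-ht}w}{1-\epsilon}-1-h(\mathbf a^T\mathbf y-t)\Bigr).$$
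We show that it is nonnegative on $\operatorname{conv}(X_\epsilon)\cap\{\mathbf z=\mathbf 1\}$. This face is generated by the points of $X_\epsilon$ with $\mathbf z=\mathbf 1$. Those points satisfy $w\ge(1-\epsilon)\prod_\iota x_\iota$.

Substituting this lower bound for $w$ gives a multilinear function of $\mathbf x$, so it suffices to check the vertices of the box. At a vertex, with $b=\mathbf a^T\mathbf y-t$, the value is
$$L_\psi(\mathbf y)+\Lambda(e^{hb}-1-hb).$$
This is nonnegative by Step 2 if $b=0$, and by (10) and (11) if $b\ne0$.

**Step 4: the slack matrix.** Let $\mathbf p_v\in X$ be the point with $\mathbf y=\mathbf y(v)$, all other continuous variables equal to $1$, $\mathbf z=\mathbf 1$ and $w=e^{ht}$. Then
$$\Phi_\psi(\mathbf p_v)=F(\psi(v))-\frac13+\frac{\Lambda\epsilon}{1-\epsilon}=F(\psi(v))-\frac16=\mathcal M(\psi,v).$$

Assign each $\mathbf p_v$ to a set $Q_l$ that contains it. Apply (F1) to $Q_l\cap\{\mathbf z=\mathbf 1\}$. The columns assigned to $Q_l$ then have PSD rank at most $r_l+1$. Placing these factorizations in diagonal blocks and using Proposition 5, we obtain
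$$2\sum_lr_l\ge\sum_l(r_l+1)\ge(q^{1-3/J}/C_1)^k.$$

Finally, choose $J=\lceil12/\delta\rceil$. Since $C_1$ and $C_2$ do not depend on $q$, we can choose $q\ge J$ with $q^{1-3/J}/C_1\ge(2C_2q)^{1-\delta/2}$. Then, for $C$ large enough,
$$2\sum_lr_l\ge\Bigl(\frac N{2C_2q}\Bigr)^{1-\delta/2}\ge2N^{1-\delta}.\qquad∎$$

## 5. Consequences and Conclusions

**Matching exponents.** Let $N\to\infty$ with $0<\epsilon\le1/2$, $n/\ln N\to\infty$ and $m+n=N^{o(1)}$. By Theorems 2 and 6, the least size of an $\epsilon$-accurate formulation on the worst box of spread $R$ is
$$\bigl(R/\sqrt\epsilon\bigr)^{1+o(1)}.$$
This holds for linear and for semidefinite formulations, with or without partitioning into pieces.

Taking $n=\lceil C\ln N\rceil$ and $m=0$ in Theorem 6 excludes more. For no fixed $\delta>0$ can size $2^{o(n)}\epsilon^{-1/2+\delta}$ suffice on all boxes of spread $1$. Likewise, size $2^{o(n)}R^{1-\delta}$ cannot suffice on all boxes of spread $R\ge1$, even at $\epsilon=1/2$.

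**Exact formulations.** An exact formulation is $\epsilon$-accurate for every $\epsilon$. Theorem 6 with $\delta=1/2$, $R=1$ and $N=e^{n/C}$ therefore gives a box that requires size $2^{\Omega(n)}$. For general boxes, the term $2^n$ in the size of $\mathfrak F^\lambda$ can be improved at most in the base of the exponential.

**Additive error.** The exponent $1/2$ is also optimal when the error is measured against $\max|\varphi|$. In that case the spread drops out of the upper bound.

Scale each variable so that a bound of largest absolute value is $1$. If the other bound has absolute value below $\epsilon$, move it to $0$ by an affine change of that coordinate. Vertex values change by at most $\epsilon$, and the new spread is at most $n\ln(1/\epsilon)$. Apply Theorem 2 and widen the result by $\epsilon$ in the $w$ direction. On every box this gives a linear relaxation of size
$$O\bigl(m+n^{5/2}\epsilon^{-1/2}\ln(1/\epsilon)\bigr)$$
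that lies within vertical distance $3\epsilon\max|\varphi|$ of $\operatorname{conv}(X)$.

Conversely, the boxes of Theorem 6 with $R=1$ and $m=0$ have $1\le\varphi\le e$. On them, additive and relative errors agree up to a factor $e$, so the lower bound carries over.

**Summary.** An MIMF on any box has a linear relaxation whose size grows only with the square root of $1/\epsilon$. No linear, semidefinite or piecewise construction of subexponential size in $n$ achieves a smaller exponent on all boxes. The hard boxes come from probabilistic arguments, and particular boxes can be much easier. We have not determined the best polynomial dependence on $n$, or the corresponding exponent for the hull of a sum of several MIMFs.
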